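# The maximum cluster size in critical pictures: analyticity and a local limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distribution of the statistic $T$ of the Maximum Cluster Test for weak signals, when the thresholded picture is a critical or nearly critical site percolation on the triangular lattice. We prove that the distribution function of $T$ is interpolated exactly by a function which is holomorphic in a sector, with bounds that do not depend on the size of the screen. At the critical point this yields a local limit theorem, $P(T=k)\sim s^{-1}f(k/s)$ with $s=N^{91/48+o(1)}$, where the density $f$ is real analytic and strictly positive on $(0,\infty)$. We also show that both tails of the limit law have exact stretched exponential rates, and we apply the results to the calibration of the test.

## 1. Introduction

Suppose that a noisy picture is recorded on a triangular lattice of pixels, and that each pixel is coloured black or white by comparing its value with a threshold. Langovoy and Wittich (2011) proposed to report an object whenever the size $T$ of the largest black cluster exceeds a critical value. To choose this value, and to find the power of the test, one needs the distribution of $T$. For weak signals both the hypothesis and the alternative are close to the critical probability $1/2$, and there Langovoy and Wittich obtained the distribution by simulation. Arias-Castro and Grimmett (2013) also singled out the critical regime as an obstacle to the analysis of the test.

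Away from the critical point much is known. The subcritical law is of Gumbel type (Bazant, 2000; van der Hofstad and Redig, 2006), and the supercritical law satisfies a Gaussian local limit theorem (Penrose and Peres, 2011). At criticality there is a local limit theorem for the random graph, where explicit formulas are available (van der Hofstad, Kager and Müller, 2009).

In the plane, the known critical results concern only the macroscopic scale. Borgs, Chayes, Kesten and Spencer (2001) found the order $s$ of $T$. Van den Berg and Conijn (2012, 2013) showed that $T/s$ visits every interval with probability bounded below, and proved anti-concentration estimates on the scale $s$. Kiss (2014) determined the upper tail up to constants in the exponent. Camia, Conijn and Kiss (2019) proved that $T/s$ converges in distribution. To our knowledge, the limit was not known to have a density, and the order of $P(T=k)$ was not known.

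In this paper we find the asymptotics of these point probabilities and prove that the limit has a positive analytic density. The underlying regularity theorem holds for every picture in the scaling window, so it also covers faint objects of arbitrary shape.

The proof builds on three existing ideas.

- Conditioning on outermost circuits turns a cluster size into a sum of independent terms, as in van den Berg and Conijn (2012, 2013).
- Independent boxes whose size is matched to the frequency make a Fourier transform small. Camia, Garban and Newman (2016) used this for the Ising magnetization.
- A large cluster contains a given local pattern a number of times proportional to its size. For lattice animals this is due to Madras (1999). We need a version valid at every scale.

The main difficulty is that $T$ is a maximum over arbitrarily many dependent clusters. Analyticity requires control of all of them at once, each at its own scale, with a loss of only a constant factor per cluster. We obtain this from the planarity of the graph of contacts between clusters.

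Section 2 introduces the model and the facts from percolation theory that we use. Section 3 contains the main results and their proofs. The tails are studied in Section 4, and Section 5 returns to the test. The Appendix proves some auxiliary estimates.

## 2. Weak signals and critical percolation

### 2.1. Percolation theory

Let $\mathcal T\subset\mathbb C$ be the triangular lattice with bonds of length one, and let $S(z,w)=z+[-w,w]^2$. The *screen* is $\Lambda_N=\mathcal T\cap S(0,N)$. Its sites $v$ are black independently, with probabilities $p_v$. Sites outside the screen occur only in auxiliary events, and we colour them black with probability $1/2$.

A *cluster* is a connected component of the black sites of the screen, and $T=T_N$ is the number of sites in the largest cluster. We use the FKG inequality and the BK inequality (van den Berg and Kesten, 1985) freely.

Let $\pi_1(w)$ be the probability, when all $p_v=1/2$, that a black path joins the origin to the complement of $S(0,w)$. Put
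$$s(w)=w^2\pi_1(w),\qquad s=s(N).$$
Lawler, Schramm and Werner (2002) showed that $s=N^{91/48+o(1)}$. Let $L(p)$ be Kesten's characteristic length (see Nolin, 2008), with $L(1/2)=\infty$. It satisfies $L(p)=|p-1/2|^{-4/3+o(1)}$ (Smirnov and Werner, 2001).

**Definition 1 (The scaling window).** A picture is *$\kappa$-critical* if there is $p\ge1/2$ such that $N\le\kappa L(p)$ and $1-p\le p_v\le p$ for all $v$.

Throughout, pictures are $\kappa$-critical and $N$ is large in terms of $\kappa$. In particular $1/4\le p_v\le3/4$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line.

**Proposition 1.** *Let $4\le w\le10N$.*

1. *(RSW) For each colour, a $w\times\lambda w$ rectangle is crossed lengthwise by a path of that colour with probability at least $c(\lambda,\kappa)>0$.*
2. *The probability that a black path joins a site $v$ to the complement of $S(v,w)$ lies between $c\pi_1(w)$ and $C\pi_1(w)$.*
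3. *For $1\le r\le w$ we have $\pi_1(w)\le\pi_1(r)\le C(w/r)^{1/2}\pi_1(w)$. Hence*
$$c\,(w/r)^{3/2}\le s(w)/s(r)\le (w/r)^2.\tag{1}$$

**Proof.** For constant $p_v$ see Kesten (1987) and Nolin (2008); the exponent $1/2$ is the bound of van den Berg and Kesten (1985). The events are monotone, so the general case follows by comparison with $p$ and $1-p$. ∎

**Proposition 2.** *Let all $p_v=1/2$.*

1. *$T_N/s(N)$ converges in distribution to a random variable $M$.*
2. *$s(\lambda N)/s(N)\to\lambda^{91/48}$ for every $\lambda>0$.*
3. *$c\exp(-Cx^{96/5})\le P(M\ge x)\le C\exp(-cx^{96/5})$ for $x\ge1$.*

**Proof.** See Camia, Conijn and Kiss (2019), Garban, Pete and Schramm (2013) and Kiss (2014), respectively. ∎

For a square $S$, let $T(S)$ be the size of the largest connected black set in $S$. Put $W=\sum_{\mathcal C}|\mathcal C|^2$, where the sum is over all clusters. The symbol $\sum^{\ne}$ denotes a sum over ordered tuples of distinct clusters. The next lemma is proved in the Appendix.

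**Lemma 1.** *Let $100\le w\le3N$.*

1. *$E\exp\big(\lambda T(S(z,w))/s(w)\big)\le1+C\lambda$ for $0\le\lambda\le c$ and all $z$.*
2. *$E\sum^{\ne}|\mathcal C_1|^2\cdots|\mathcal C_m|^2\le(Cs^2)^m$ for all $m$, also if the screen is replaced by one of its subsets. Moreover $EW^2\le Cs^4$.*
3. *If $w\le N$, then $P(T<cs(w))\le e^{-c(N/w)^2}$ and $P(T<Cs(w))\ge e^{-C(N/w)^2}$.*

In particular, the laws of $T/s$ are tight in $(0,\infty)$ as $N\to\infty$.

### 2.2. The thresholded picture

In the detection problem one observes $Y_v=\mathbf 1_G(v)+\sigma\xi_v$, where $G$ is the object and the $\xi_v$ are independent and identically distributed. The null hypothesis is $G=\emptyset$. A pixel is black if $Y_v>\tau$.

Suppose that $P(\xi_v>0)=1/2$. For $\tau=0$ the null picture is exactly critical, whatever the level and the distribution of the noise.

If the noise has a bounded density and $0\le\tau\le1$, then $|p_v-1/2|=O(1/\sigma)$. So for signal to noise ratios up to $N^{-3/4+o(1)}$, the picture is $\kappa$-critical under the hypothesis and under every alternative.

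## 3. The maximum cluster size and the local limit theorem

For $\varepsilon>0$ let $\Sigma_\varepsilon=\{x\in\mathbb C:|\operatorname{Im}x|<\tfrac\varepsilon2\operatorname{Re}x\}$. The following two theorems are our main results.

**Theorem 1 (Analytic interpolation).** *There are $\varepsilon,C>0$, depending only on $\kappa$, such that for every $\kappa$-critical picture there is a holomorphic function $F_N$ on $\Sigma_\varepsilon$ with*
$$P(T<k)=F_N(k/s)\quad\text{for all integers }k\ge1,$$
*and*
$$|F_N(x)|\le\exp\big(C+C(\operatorname{Re}x)^{-4}\big)\quad\text{for all }x\in\Sigma_\varepsilon .$$

**Theorem 2 (Local limit theorem).** *Let all $p_v=1/2$. Then $M$ has a density $f$ which is real analytic and strictly positive on $(0,\infty)$. As $N\to\infty$,*
$$P(T_N=k)=\frac{1+o(1)}{s}\,f\Big(\frac ks\Big),$$
*uniformly for $k/s$ in compact subsets of $(0,\infty)$. The total variation distance between $T_N$ and $\lfloor sM\rfloor$ tends to zero.*

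*The same conclusions hold along every sequence of $\kappa$-critical pictures with $N\to\infty$ for which $T/s$ converges in distribution, with $M$ denoting the limit.*

**Remark.** By tightness, every sequence of $\kappa$-critical pictures with $N\to\infty$ has such a subsequence. Consequently, for $0<x_1<x_2$ and all large $N$, every $\kappa$-critical picture satisfies
$$c/s\le P(T=k)\le C/s\qquad(x_1s\le k\le x_2s),\tag{2}$$
with constants depending on $\kappa,x_1,x_2$. We do not identify the limits for $p_v\ne1/2$.

### 3.1. Pockets

Fix an integer *scale* $r\ge r_0:=100$. The *boxes* of scale $r$ are the squares $D=z+[-4r,4r)^2$, with $z\in8r\mathbb Z^2$, that are contained in $S(0,N)$. A *circuit of $D$* is a simple lattice cycle that surrounds $z$ and has all its sites in $D\setminus S(z,3r)$.

If a set of sites contains a circuit of $D$, then it contains an outermost one. Changing the set inside this circuit does not change which circuit is outermost. We write $\gamma_D$ for the outermost black circuit of $D$, if there is one.

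For a circuit $\gamma$, let $X_\gamma$ be the number of sites inside $\gamma$ from which a black path inside $\gamma$ leads to a neighbour of $\gamma$. If $\gamma$ is black, this is the contribution of the inside of $\gamma$ to the size of its cluster.

**Definition 2 (Pockets).** Let $A$ be a constant, to be fixed below. A deterministic circuit $\gamma$ of a box of scale $r$ is *regular* if
$$E\exp\big(X_\gamma/(As(r))\big)\le2 .$$
A *pocket* of a set $\mathcal C$ is a regular circuit which, for some box $D$, is the outermost circuit of $D$ contained in $\mathcal C$. The number of pockets of scale $r$ is denoted by $n_r(\mathcal C)$.

Note that $n_r(\mathcal C)$ depends only on the set $\mathcal C$.

We will show that a cluster has at least of order $|\mathcal C|/s(r)$ pockets. Let $w=Kr$, and partition the plane into half-open squares of side $w$, called *blocks*. We consider only blocks that meet the screen. For a block $Q$, let $Q^+$ and $Q^{++}$ be the concentric squares of sides $3w$ and $5w$.

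Call $Q$ *good* if the following holds. Every black path in the screen that starts in $Q$ and is stopped on leaving $Q^+$ is connected, through black sites of $\Lambda_N\cap Q^{++}$, to a regular circuit $\gamma_D$ with $D\subset Q^{++}$. This event depends only on the sites of $Q^{++}$.

**Lemma 2.** *For every $\eta>0$ there are $K$ and $A$ such that, for $r_0\le r\le N/(10K)$, each block is good with probability at least $1-\eta$.*

**Proof.** A path as above crosses, in the short direction, one of at most four fixed rectangles $R\subset Q^+\cap S(0,N)$ of width $w-2$ and length at most $3w$. We treat a left-right crossing; the other case is the same with the axes exchanged.

Since $w\le N/10$, the screen extends at least $100r$ beyond the top or beyond the bottom of $R$. Assume that it is the top. Otherwise we use highest crossings in what follows.

Let $\lambda_1$ be the lowest black crossing of $R$, and let $\lambda_{i+1}$ be the lowest one strictly above $\lambda_i$. Every black crossing meets some $\lambda_i$. By RSW and BK, the probability that $\lambda_{J+1}$ exists is at most $(1-c)^J$.

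Condition on $\lambda_1,\dots,\lambda_i$. This involves only sites on or below $\lambda_i$. Resample these sites independently and keep all the others. The resulting configuration $\omega'$ has the unconditioned law.

For large $K$, choose at least $K/200$ columns of boxes whose central lines are at distance at least $128r$ from each other and from the vertical sides of $R$. In the $j$-th column, let $v_j$ be a highest site of $\lambda_i$. Let $D_j$, with centre $z_j$, be the second square of the $8r$-grid above the square containing $v_j$. Then $D_j$ is a box, it lies above $\lambda_i$, and $v_j\in S(z_j,20r)$.

Consider the event that $\omega'$ contains

- a black circuit of $D_j$,
- a black circuit around $S(z_j,30r)$ within $S(z_j,60r)$, and
- a black path from $S(z_j,2r)$ to the complement of $S(z_j,60r)$.

These events are independent for different $j$. By RSW and FKG, each has probability at least $c$.

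Suppose that one of them occurs. The larger circuit meets $\lambda_i$, so in $\omega'$ a black path within $S(z_j,61r)$ leads from $\gamma_{D_j}$ to $\lambda_i$. Until it first meets $\lambda_i$, this path stays above $\lambda_i$. This part of the path therefore lies in $\Lambda_N\cap Q^{++}$ and is black in the original configuration. The two configurations also agree in $D_j$.

It remains to consider regularity. Given $\gamma_D$, the sites inside it are unconditioned, and $X_{\gamma_D}\le T(D)$. By Markov's inequality and Lemma 1(1),
$$P(\gamma_D\text{ exists and is not regular})\le E\exp\big(T(D)/(As(r))\big)-1\le C/A .$$
Altogether, $Q$ fails to be good with probability at most
$$4(1-c)^J+4J(1-c)^{K/200}+CK^2/A .$$
Choose first $J$, then $K$, and then $A$. ∎

**Proposition 3 (Large clusters have many pockets).** *There are constants $A,K,\delta,B>0$ such that, for $r_0\le r\le N/(10K)$, the variable*
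$$Z_r=\max_{\mathcal C}\Big(\delta\frac{|\mathcal C|}{s(r)}-B\,n_r(\mathcal C)\Big)_+$$
*satisfies $Ee^{Z_r}\le C(N/r)^2$. The maximum is over all clusters.*

**Proof.** Let $V_Q$ be the number of sites of $Q$ joined by a black path to the complement of $Q^+$. If a black circuit surrounds $Q$ in $Q^+$, then $V_Q\le T(Q^+)$. So FKG gives $P(V_Q\ge y)\le CP(T(Q^+)\ge y)$.

By Lemma 1(1) there are $\delta_0,C_0$, independent of $K$, such that both $V_Q$ and $T(Q^+)$, multiplied by $2\delta_0/s(w)$, have exponential moment at most $C_0$. Put
$$U_Q=\delta_0V_Q/s(w)-B\,\mathbf 1\{Q\text{ is good}\}.$$
By the Cauchy–Schwarz inequality, $Ee^{U_Q}\le C_0^{1/2}(e^{-2B}+\eta)^{1/2}$. Choose $B$ and $\eta$ so that this is at most $128^{-25}$, and take $K,A$ from Lemma 2.

The blocks can be split into 25 classes such that the $U_Q$ in each class are independent. For every set $\mathcal A$ of blocks, Hölder's inequality therefore gives
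$$E\exp\Big(\frac1{25}\sum_{Q\in\mathcal A}U_Q\Big)\le128^{-|\mathcal A|}.$$
Call two blocks adjacent if they share a side or a corner. At most $64^j$ connected sets of $j$ blocks contain a given block. Hence
$$E\sum_{\mathcal A\text{ connected}}\exp\Big(\frac1{25}\sum_{Q\in\mathcal A}U_Q\Big)\le C(N/w)^2.\tag{3}$$

Let $\mathcal C$ be a cluster that is not contained in any $Q^+$, and let $\mathcal A$ be the connected set of blocks that it meets. Then $|\mathcal C|\le\sum_{\mathcal A}V_Q$. Each good block in $\mathcal A$ supplies a pocket of $\mathcal C$, and a pocket is supplied at most 25 times. With $\delta=\delta_0/(25K^2)$, inequality (1) gives
$$\delta|\mathcal C|/s(r)-Bn_r(\mathcal C)\le\frac1{25}\sum_{Q\in\mathcal A}U_Q .$$
So these clusters are covered by (3). The remaining clusters contribute at most $\sum_Q\exp(\delta_0T(Q^+)/s(w))$ to $e^{Z_r}$, and this sum has expectation at most $C(N/w)^2$. ∎

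From now on $A,K,\delta,B$ are fixed. Scales with $r_0\le r\le N/(10K)$ are called *admissible*.

**Lemma 3.** *For every circuit $\gamma$ of a box of admissible scale $r$ we have $\operatorname{Var}X_\gamma\ge cs(r)^2$.*

*Moreover, there are constants $C_1,\beta>0$ with the following property. For each $t$ with $C_1/s<|t|\le\pi$ there is an admissible scale $r=r(t)$ such that $c\le|t|s(r)\le C$ and*
$$|Ee^{itX_\gamma}|\le1-2\beta\quad\text{for all regular circuits }\gamma\text{ of scale }r.$$

**Proof.** Let $z$ be the centre of the box, and let $X'$ count the sites of $S(z,r)$ that contribute to $X_\gamma$. Both $X'$ and $X_\gamma-X'$ are increasing, so by FKG
$$\operatorname{Var}X_\gamma\ge\operatorname{Var}X'\ge P(X'=0)(EX')^2 .$$
A white circuit around $S(z,r)$ in $S(z,2r)$ forces $X'=0$, so $P(X'=0)\ge c$. Also $EX'\ge cr^2\pi_1(8r)\ge cs(r)$. This proves the first claim.

A regular circuit satisfies $EX_\gamma^4\le Cs(r)^4$. Let $\tilde X$ be an independent copy of $X_\gamma$. For a sufficiently small constant $\theta$ and $|t|s(r)\le\theta$,
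$$1-|Ee^{itX_\gamma}|^2=E\big[1-\cos t(X_\gamma-\tilde X)\big]\ge t^2\operatorname{Var}X_\gamma-Ct^4s(r)^4\ge ct^2s(r)^2.\tag{4}$$

By (1), we can choose $C_1$ so that $|t|>C_1/s$ implies $|t|s(r)>\theta$ at the largest admissible scale.

If $|t|s(r_0)\le\theta$, take the largest admissible $r$ with $|t|s(r)\le\theta$. Since $s(r+1)\le4s(r)$, we have $|t|s(r)>\theta/4$, and (4) gives the result.

Otherwise take $r=r_0$. Then $c\le|t|\le\pi$, and $X_\gamma$ takes each of the values $0$ and $1$ with probability at least $c$. The equality in (4) again gives the result. ∎

### 3.2. Many clusters at once

Define
$$\Phi_m(z_1,\dots,z_m)=E\sum\nolimits^{\ne}\prod_{j=1}^m|\mathcal C_j|^2e^{z_j|\mathcal C_j|}.$$
The next bound is the central step. The real parts of the $z_j$ are positive and proportional to the frequencies, so the bound relies on cancellation.

**Proposition 4.** *There are $\varepsilon,C>0$ such that, for all $m\ge1$ and all $z_j=it_j+\varepsilon|t_j|$ with $|t_j|\le\pi$,*
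$$|\Phi_m(z_1,\dots,z_m)|\le\prod_{j=1}^mCs^2(1+s|t_j|).$$

**Proof.** If $|t_j|>C_1/s$, the pockets of the $j$-th cluster are taken at scale $r_j=r(t_j)$. Otherwise the $j$-th cluster is given no pockets. In either case, $n^{(j)}(\mathcal C)$ denotes the number of pockets.

Let $\gamma$ be a regular circuit of scale $r_j$. For small $\varepsilon$, regularity gives $e_\gamma:=Ee^{\varepsilon|t_j|X_\gamma}\le2$. By Lemma 3,
$$|Ee^{z_jX_\gamma}|\le|Ee^{it_jX_\gamma}|+e_\gamma-1\le e_\gamma-2\beta\le e^{-\beta}e_\gamma.\tag{5}$$

*Step 1: resampling the pockets.* Write $\prod_j|\mathcal C_j|^2$ as a sum over marked sites $u_j,v_j\in\mathcal C_j$. Fix the marks. Let $\mathcal E$ be the event that $u_j$ and $v_j$ lie in one cluster $\mathcal C_j$ for every $j$, and that these $m$ clusters are distinct. On $\mathcal E$, call a pocket of $\mathcal C_j$ *free* if none of the $2m$ marks lies inside it.

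We claim that at most $3m$ pockets are not free. The pockets of one cluster have disjoint insides, so at most $2m$ pockets surround a mark of their own cluster.

Any other non-free pocket $\gamma$ surrounds at least one whole cluster of the tuple. Assign to $\gamma$ such a cluster $\mathcal C_l$ that reaches furthest to the right. Then $\gamma$ is the innermost pocket surrounding $\mathcal C_l$. Indeed, a pocket between them would belong to another cluster inside $\gamma$, and that cluster would reach further to the right. So the assignment is injective, and the claim follows.

A free pocket of $\mathcal C_j$ surrounds no site of another $\mathcal C_l$, since it would then surround all of $\mathcal C_l$, including its marks. Hence the insides of all free pockets are pairwise disjoint.

Now recolour the inside of a free pocket of $\mathcal C_j$ arbitrarily. The pocket is a black circuit, so $\mathcal C_j$ changes only inside it, and the other clusters of the tuple do not change. The event $\mathcal E$, the pockets of all $m$ clusters, and the set of free pockets are therefore preserved.

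It follows that $\mathcal E$ is partitioned into classes, each described by its free pockets and the colours of the sites not inside them. Given a class, the insides are independent and unconditioned. Each $|\mathcal C_j|$ is a constant plus the sum of $X_\gamma$ over the free pockets of $\mathcal C_j$.

Apply (5) to each free pocket, and sum over classes and marks. We obtain
$$|\Phi_m|\le e^{3\beta m}\,E\sum\nolimits^{\ne}\prod_j|\mathcal C_j|^2\psi_j(\mathcal C_j),\qquad\psi_j(\mathcal C):=e^{\varepsilon|t_j||\mathcal C|-\beta n^{(j)}(\mathcal C)}.\tag{6}$$

*Step 2: decoupling the clusters.* Say that two clusters *touch* if they have a common neighbour in the screen.

The graph of touching clusters is planar. To see this, note that the six neighbours of a site form a cycle, so a white site is adjacent to at most three clusters. Contract each cluster to a point, delete the bonds between white sites, and keep one bond from each white site to each adjacent cluster. Then replace each white site of degree two by an edge and each white site of degree three by a triangle. All these operations preserve planarity.

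By the five colour theorem, every tuple splits into five groups of pairwise non-touching clusters. A product of five numbers is at most the fifth power of the largest. Hence
$$\prod_j\psi_j(\mathcal C_j)\le\sum_{I\subset\{1,\dots,m\}}\mathbf 1\{\mathcal C_j,\ j\in I,\text{ do not touch}\}\prod_{j\in I}\psi_j(\mathcal C_j)^5 .$$

Whether a given set is a cluster depends only on that set and its neighbours. For non-touching clusters these sets of sites are disjoint, so the probability that given sets $\mathcal C_j$, $j\in I$, are all clusters factorizes. Given this event, the other clusters are those of an unconditioned percolation on the remaining sites, to which Lemma 1(2) applies. Summing over $I$, we bound the expectation in (6) by
$$\prod_{j=1}^m\Big(Cs^2+E\sum_{\mathcal C}|\mathcal C|^2\psi_j(\mathcal C)^5\Big).\tag{7}$$

*Step 3: a single cluster.* If $|t_j|\le C_1/s$, then $\psi_j^5\le e^{5\varepsilon C_1T/s}$. For small $\varepsilon$, the Cauchy–Schwarz inequality and Lemma 1 bound the $j$-th factor of (7) by $Cs^2$.

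Otherwise let $\lambda=\min(1/2,\,5\beta/B)$. Since $|t_j|s(r_j)\le C$, we have $5\varepsilon|t_j|\le\lambda\delta/s(r_j)$ for small $\varepsilon$. Thus $\psi_j(\mathcal C)^5\le e^{Z_{r_j}/2}$ for every cluster. Proposition 3, Lemma 1(2) and (1) give
$$E\sum_{\mathcal C}|\mathcal C|^2\psi_j(\mathcal C)^5\le\big(EW^2\cdot Ee^{Z_{r_j}}\big)^{1/2}\le Cs^2\frac N{r_j}\le Cs^2\frac{s}{s(r_j)}\le Cs^3|t_j| .$$
None of the conditions on $\varepsilon$ involves $m$, $N$ or the $t_j$. ∎

### 3.3. Proofs of the theorems

**Proof of Theorem 1.** Let $\nu_m(k_1,\dots,k_m)$ be the expected number of ordered tuples of distinct clusters with sizes $k_1,\dots,k_m$.

Let $\Gamma$ be the contour $t\mapsto it+\varepsilon|t|$, $-\pi\le t\le\pi$. Its endpoints differ by $2\pi i$, so $\int_\Gamma e^{lz}dz=2\pi i\,\mathbf 1\{l=0\}$ for integers $l$. Since $\Phi_m$ is a finite sum of exponentials,
$$\nu_m(k_1,\dots,k_m)=\frac1{(2\pi i)^m\prod_jk_j^2}\int_{\Gamma^m}\Phi_m(z)\,e^{-\sum_jz_jk_j}\,dz.\tag{8}$$

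We use (8) to define $\nu_m$ as a holomorphic function on $\Sigma_\varepsilon^m$. For $k\in\Sigma_\varepsilon$ and $z=it+\varepsilon|t|$ we have $\operatorname{Re}(zk)\ge\frac\varepsilon2|t|\operatorname{Re}k$. So Proposition 4 gives
$$|\nu_m(k_1,\dots,k_m)|\le\prod_j\frac Cs\big(y_j^{-3}+y_j^{-4}\big),\qquad y_j=\frac{\operatorname{Re}k_j}s.\tag{9}$$

Define
$$F_N(x)=1+\sum_{m\ge1}\frac{(-1)^m}{m!}\sum_{l_1,\dots,l_m\ge0}\nu_m(sx+l_1,\dots,sx+l_m).$$
By (9), the inner sum converges locally uniformly, and its modulus is at most $(C+C(\operatorname{Re}x)^{-4})^m$. Hence $F_N$ is holomorphic and satisfies the stated bound.

For $x=k/s$, the inner sum is the $m$-th factorial moment of the number of clusters of size at least $k$. By inclusion–exclusion, $F_N(k/s)$ is the probability that this number is zero. ∎

**Proof of Theorem 2.** By Proposition 2(1), it suffices to treat a sequence of $\kappa$-critical pictures along which $T/s$ converges to some $M$. By Lemma 1, $0<M<\infty$ almost surely.

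By Montel's theorem the $F_N$ form a normal family. Every limit point agrees with the distribution function of $M$ at its positive continuity points. So the limit point $F$ is unique, and on $(0,\infty)$ it is the distribution function of $M$. Thus $f=F'$ is an analytic density, and $F_N'\to f$ locally uniformly. Since
$$sP(T=k)=s\big(F_N((k+1)/s)-F_N(k/s)\big),$$
we get $sP(T=k)-f(k/s)\to0$ uniformly on compact sets. Together with tightness, this gives convergence in total variation.

It remains to prove that $f(x_0)>0$ for each $x_0>0$. Constants may now depend on $x_0$. We bound $f(x_0)$ below by the value of another analytic function, and show that this function cannot have a zero of finite order.

*Step 1: one distinguished cluster.* Put
$$J_N(x,y)=s\sum_{m\ge0}\frac{(-1)^m}{m!}\sum_{l_1,\dots,l_m\ge0}\nu_{m+1}(sx,\,sy+l_1,\dots,sy+l_m).$$
By (9) and Montel's theorem, $J_N$ converges along a subsequence, locally uniformly on $\Sigma_\varepsilon^2$, to a holomorphic function $J$.

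For positive integers $k,n$, inclusion–exclusion shows that $J_N(k/s,n/s)/s$ is the expected number of clusters of size $k$ such that all other clusters have fewer than $n$ sites. For $n=k$ this is at most $P(T=k)$. So $g=J(\cdot,x_0)$ is analytic and nonnegative on $(0,\infty)$, and $f(x_0)\ge g(x_0)$.

Let $n=\lceil x_0s\rceil$. Let $\mu_N(I)$ be the expected number of clusters with $|\mathcal C|/s\in I$ such that all other clusters have fewer than $n$ sites. Then $\mu_N(I)\to\int_Ig$ for bounded intervals $I$ away from zero. By Lemma 1(3), $P(\eta s\le T<n)$ is bounded below if $\eta$ is small. Hence $g$ is not identically zero.

*Step 2: a sum of independent terms.* Let $d>0$ be small. For large $N$, choose an admissible scale with $ds/4\le s(r)\le ds$. By (1), there are at most $Cd^{-2}$ boxes.

Let $\mathcal F$ be generated by the regular circuits $\gamma_D$ and the colours of all sites not inside them. Call a cluster *outer* if it does not lie inside one of these circuits. Given $\mathcal F$, the sizes of the outer clusters are independent. Each is a constant plus the sum of $X_{\gamma_D}$ over the regular $\gamma_D$ that the cluster contains.

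Let $\mathcal B$ be the event that $Z_r\ge\delta x_0/(4d)$, or that $T(D)\ge x_0s/2$ for some box $D$. By Proposition 3 and Lemma 1(1),
$$P(\mathcal B)\le Cd^{-2}e^{-c/d}.$$
Outside $\mathcal B$, a cluster with at least $x_0s/2$ sites is contained in no box. It is therefore outer, and its pockets are exactly the regular $\gamma_D$ that it contains. It has at least $\delta x_0/(4Bd)$ of them. Call an outer cluster *rich* if it contains this many regular $\gamma_D$. This property is $\mathcal F$-measurable.

The number of clusters with at least $x_0s/2$ sites is at most $CW/s^2$, which has a bounded second moment. So for $I\subset[x_0/2,\infty)$,
$$\mu_N(I)=E\sum_{\mathcal C\text{ rich}}q_{\mathcal C}\,P\big(|\mathcal C|/s\in I\mid\mathcal F\big)+O(e^{-c/d}).\tag{10}$$
Here $q_{\mathcal C}$ is the conditional probability that all other outer clusters have fewer than $n$ sites.

*Step 3: a doubling inequality.* We use Cramér's theorem in the following uniform form (Saulis and Statulevičius, 1991, Chapters 2 and 3). Let $\zeta_1,\dots,\zeta_h$ be independent, with $Ee^{|\zeta_i|}\le2$ and $\operatorname{Var}\zeta_i\ge c$. Then, for $0\le y\le h^{1/7}$, each tail of their standardized sum at $y$ equals the normal tail times $1+O((1+y^3)h^{-1/2})$. The implied constant depends only on $c$.

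Consider a rich cluster with $h\ge c/d$ circuits. By regularity and Lemma 3, the theorem applies to the variables $X_{\gamma_D}/(As(r))$. The conditional standard deviation $\sigma_{\mathcal C}$ of $|\mathcal C|/s$ is of order $d\sqrt h$.

Let $y$ be the distance from $x_0$ to the conditional mean, in units of $\sigma_{\mathcal C}$. Put $u=d^{3/4}$ and $I_v=(x_0-v,x_0+v]$, and note that $u/\sigma_{\mathcal C}\le Cd^{1/4}$. Write $\varphi$ for the standard normal density.

If $y\le\log(1/d)$, then for $v=u$ and $v=2u$, as $d\to0$,
$$P\big(|\mathcal C|/s\in I_v\mid\mathcal F\big)=\varphi(y)\Big((1+o(1))\frac{2v}{\sigma_{\mathcal C}}+O\Big(\frac{\log^3(1/d)}{\sqrt h}\Big)\Big).$$
The first term dominates, because $v/\sigma_{\mathcal C}$ is of order $d^{-1/4}h^{-1/2}$.

If $y>\log(1/d)$, the probability is at most $\exp(-c\log^2(1/d))$.

In both cases, for small $d$,
$$P\big(|\mathcal C|/s\in I_{2u}\mid\mathcal F\big)\le3P\big(|\mathcal C|/s\in I_u\mid\mathcal F\big)+e^{-c\log^2(1/d)}.$$
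There are at most $Cd^{-2}$ rich clusters. Insert this inequality into (10) and let $N\to\infty$. For every $j$ we obtain
$$\int_{I_{2u}}g\le3\int_{I_u}g+O(u^j)\qquad(u\to0).$$

Suppose that $g(x_0)=0$. Then $g$ has a zero of some finite even order $l\ge2$ at $x_0$. Both integrals are of exact order $u^{l+1}$, and their ratio tends to $2^{l+1}\ge8$. This contradicts the last display. Hence $f(x_0)\ge g(x_0)>0$. ∎

## 4. Tails of the limit distribution

In this section all $p_v=1/2$. The tails of the largest critical cluster have recently been studied numerically by Zhu, Xu, Saberi and Deng (2026). We show that both have exact rates, which for the upper tail sharpens Proposition 2(3).

**Theorem 3.** *There are constants $a,b\in(0,\infty)$ such that*
$$-\log P(M\le x)\sim a\,x^{-96/91}\quad(x\to0),$$
$$-\log P(M\ge x)\sim b\,x^{96/5}\quad(x\to\infty).$$

**Proof.** Let $F$ be the distribution function of $M$, which is continuous by Theorem 2, and let $\bar F=1-F$. The square $S(0,j(N+2))$ contains $j^2$ disjoint lattice translates of $\Lambda_N$.

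(i) By independence, $P(T_{j(N+2)}<n)\le P(T_N<n)^{j^2}$. By Proposition 2 this becomes
$$F(xj^{-91/48})\le F(x)^{j^2}.$$
So the increasing function $h(R)=-\log F(R^{-91/48})$ satisfies $h(jR)\ge j^2h(R)$ for all positive integers $j$. It follows that $h(R)/R^2$ converges to its supremum as $R\to\infty$. The limit is positive because $F<1$. It is finite by the second bound of Lemma 1(3) and Proposition 2(2).

(ii) Let $x\ge1$. Consider the event that $\Lambda_N$ has a cluster with at least $xs$ sites and with diameter at most $\rho N$ in the maximum norm. Covering the screen by smaller squares bounds the upper limit of its probability by
$$C\rho^{-2}\bar F\big(x(2\rho)^{-91/48}\big).$$
By Proposition 2(3), we can fix $\rho<1$ so that this is at most $\bar F(x)/2$ for all $x\ge1$. Hence the increasing event that $\Lambda_N$ has a cluster with at least $xs$ sites and diameter greater than $\rho N$ has probability at least $\bar F(x)/2-o(1)$. Require this event in each of the $j^2$ translates.

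Next cover $S(0,j(N+2))$ by a grid of squares $Q$ of side $\rho N/4$. For each $Q$, require black lengthwise crossings of the four overlapping rectangles that make up $Q^+\setminus Q$. By RSW and FKG, this has probability at least $c^{j^2}$. For large $N$, the crossings form a connected net in $\Lambda_{(j+1)N}$, and the net meets each of the $j^2$ clusters.

Applying FKG once more and letting $N\to\infty$, we get
$$\bar F\big(xj^2(j+1)^{-91/48}\big)\ge(c\bar F(x))^{j^2}.$$
Let $\bar h(R)=-\log\bar F(R^{5/48})$. The last inequality says that $\bar h(j'R)\le j^2(\bar h(R)+C)$, where $j'/j\to1$ as $j\to\infty$. By monotonicity, for every $R_0\ge1$,
$$\limsup_{R\to\infty}\frac{\bar h(R)}{R^2}\le\frac{\bar h(R_0)+C}{R_0^2}.$$
So $\bar h(R)/R^2$ converges. The limit is positive and finite by Proposition 2(3). ∎

**Remark.** The proof does not give the values of $a$ and $b$.

## 5. Application to the significance level and the critical value

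Consider the test with threshold $\tau=0$, and assume that $P(\xi_v>0)=1/2$. For a level $\alpha\in(0,1)$, the critical value is
$$c_0=\min\{k:P(T\ge k)\le\alpha\},$$
where the probability is computed under the null hypothesis. Let $\hat c_0$ be defined in the same way from the empirical distribution of $R$ independent simulations. Define $q_\alpha$ by $P(M\ge q_\alpha)=\alpha$.

**Proposition 5.** *The following statements hold, with constants depending only on $\alpha$.*

1. *$c_0/s\to q_\alpha$ as $N\to\infty$. The quantile $q_\alpha$ is analytic in $\alpha$, and $q_\alpha\sim(b^{-1}\log(1/\alpha))^{5/96}$ as $\alpha\to0$.*
2. *For large $N$, the type I error lies between $\alpha-C/s$ and $\alpha$.*
3. *For large $N$ and all integers $1\le j\le cs$, we have $P(|\hat c_0-c_0|>j)\le2\exp(-cRj^2/s^2)$.*

**Proof.** The first statement follows from Theorems 2 and 3 and the inverse function theorem, since $f>0$. The second follows from the upper bound in (2) at $k=c_0-1$.

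For the third, the lower bound in (2) gives
$$P(T\ge c_0+j)\le\alpha-cj/s,\qquad P(T\ge c_0-1-j)>\alpha+cj/s .$$
Apply Hoeffding's inequality to the two corresponding empirical frequencies. ∎

Thus the test attains its nominal level up to $N^{-91/48+o(1)}$ without randomization. Calibration by simulation finds the critical value with relative error $O(R^{-1/2}+s^{-1})$, so the number of simulations needed for a given relative accuracy does not grow with the screen.

## Appendix

Estimates like those of Lemma 1 are standard for homogeneous percolation; see Borgs, Chayes, Kesten and Spencer (2001). We include a proof that allows site-dependent probabilities. The splitting argument is in the spirit of Hutchcroft (2021).

**Proof of Lemma 1.** (1) Let $S=S(z,w)$. If two sites at distance $l\ge12$ in the maximum norm are joined by a black path, then each has a black arm to distance $l/3$. These two arm events are independent. By Proposition 1,
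$$ET(S)^2\le\sum_{u,v\in S}P(u\leftrightarrow v)\le Cw^2\sum_{l\le2w}l\cdot\frac wl\,\pi_1(w)^2\le Cs(w)^2.\tag{11}$$
So $P(T(S)\ge n)\le1/2$ for some integer $n\le Cs(w)$.

A connected set of at least $6jn$ sites contains $j$ disjoint connected sets of at least $n$ sites each. To find them, take a rooted spanning tree and repeatedly remove a minimal subtree of descendants with at least $n$ sites. Each removed subtree has at most $6n$ sites. By BK, $P(T(S)\ge6jn)\le2^{-j}$, which proves (1).

(2) Connections in distinct clusters occur disjointly. So BK bounds the first expectation by $\big(\sum_{u,v\in\Lambda_N}P(u\leftrightarrow v)\big)^m$, and (11) applies. The same bound holds for every subset of the screen.

Next, $W^2\le T^2W+\sum^{\ne}|\mathcal C_1|^2|\mathcal C_2|^2$. Taking expectations gives
$$EW^2\le(ET^4)^{1/2}(EW^2)^{1/2}+Cs^4 .$$
Since $ET^4\le Cs^4$ by part (1), we get $EW^2\le Cs^4$.

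(3) Suppose that a black circuit surrounds $S(z,w/2)$ in $S$. Then all sites of $S(z,w/2)$ with a black arm to distance $2w$ are connected within $S$. So FKG gives $ET(S)\ge cs(w)$. By (11) and the Paley–Zygmund inequality, $P(T(S)\ge cs(w))\ge c$. The screen contains at least $c(N/w)^2$ disjoint squares of this size, which proves the first bound.

For the second bound, cover the screen by $C(N/w)^2$ squares $S(z,w)$. For each of them, require a white circuit around it in $S(z,2w)$, and require $T(S(z,2w))<Cs(w)$. These events are decreasing, each has probability at least $c$, and together they imply $T<Cs(w)$. The FKG inequality completes the proof. ∎
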